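# Sampling Markov Models under Locally Simple Equality Constraints Is Still Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Rivaud, Pachet and Roy showed that sampling a Markov sequence under binary equalities is hard in general, but easy for non-crossing equalities and for a repeated pattern. Both easy cases can be recognized by inspecting the equalities two at a time. We determine how much is gained by inspecting them $k$ at a time.

We define *reducible* sets of equalities, which include both easy cases and have treewidth at most 5. We then show that, for every fixed $k$, deciding whether a solution of positive probability exists is NP-complete even when any $k$ equalities form a reducible set. This holds for one homogeneous chain with six states. Conversely, for sequences of length $n$, the same local condition bounds the treewidth by $O(n^{c/\log k})$ for a constant $c$. Under the randomized Exponential Time Hypothesis, the optimal sampling time for that chain is therefore $2^{n^{\Theta(1/\log k)}}$. Finally, unless P = NP, no finite list of forbidden patterns defines a tractable family containing all reducible sets.

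**Keywords.** Markov model, equality constraint, forbidden pattern, treewidth, sampling.

## 1 Introduction

Equalities between distant positions are a simple way to make generated music or text repeat itself [4]. Regular constraints can be combined with a Markov model in polynomial time [14], but Rivaud, Pachet and Roy [16] proved that equalities make the problem hard. They also gave polynomial samplers for non-crossing equalities and for a repeated pattern. Rivaud and Pachet [15] later listed three easy cases: non-crossing equalities, repeated sections and palindromic sections.

Each of these cases prescribes the relative position of any two equalities. A natural way to extend the list is to allow every configuration in which any three, ten or thousand equalities are simple. We show that this leads to NP-hard problems, even for a very strict meaning of "simple". We also show that it gives a speed-up, and we find the order of the exponent.

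## 2 Locally Simple Equality Constraints

A Markov model generates $X_1,\dots,X_n$ over $d\ge2$ states. As in the hardness proof of [16], transitions may depend on the position, unless the model is called homogeneous. Let $C$ be a set of equalities $X_i=X_j$. The *decision problem* asks whether $C$ has positive probability. The *sampling problem* asks for a draw conditioned on $C$. Logarithms are in base 2.

Let $G(C)$ be the multigraph on $1,\dots,n$ with a *line edge* between consecutive positions and a *chord* for each equality. Given a tree decomposition of width $t$, the junction tree algorithm samples exactly in $n\,d^{O(t)}$ arithmetic operations [11].

Equalities are *disjoint* if no two share a position. In that case, give each equality a letter and read the constrained positions from left to right. This produces a word in which every letter occurs twice. The set, or its word, is *reducible* if the following rules can erase the whole word.

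- **(R1)** Erase a letter whose two occurrences enclose at most one other occurrence.
- **(R2)** If a factor $ab$ with $a\ne b$ occurs twice, erase the letter $b$.

Non-crossing and palindromic sets are erased by (R1). A repeated pattern $a_1\cdots a_m\,a_1\cdots a_m$ is erased by (R2), followed by one use of (R1). In the graph that records which chords cross, these rules delete isolated, pendant and twin vertices, as in the theory of distance-hereditary graphs [3].

A set of disjoint equalities is *$k$-locally reducible* if each of its subsets of size at most $k$ is reducible. Our algorithm needs less. A set $C$ is *$(k,w)$-local* if every position lies in at most two equalities and $\operatorname{tw}G(C')\le w$ for every $C'\subseteq C$ with $|C'|\le k$. Any system can be rewritten to meet the first requirement, by linking each position to the next one that must equal it.

**Proposition 1.** *If $C$ is reducible, then $\operatorname{tw}G(C)\le5$. Hence $k$-locally reducible sets are $(k,5)$-local.*

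*Proof.* The *gaps* of a word are the spaces between consecutive occurrences, together with its two ends. Each letter touches at most four gaps. We build a tree decomposition on the gaps, with bags of size at most six, in which the gaps touching any one letter share a bag.

The word $aa$ needs one bag. Undoing a rule expands one old letter $x$. Either one occurrence becomes $axa$, $xaa$ or $aax$, or both occurrences become $xa$. The old gaps stay outside the expansions, and two new gaps appear inside them. Attach a bag containing these two gaps and the old gaps of $x$.

Finally, attach for each letter a bag containing its gaps and its two occurrences. This decomposes $G(C)$ when each gap holds exactly one free position. Other spacings arise by contracting or subdividing line edges, which keeps the treewidth at most 5. □

**Earlier work.** When the alphabet is part of the input, bounded treewidth is the general criterion for structural tractability [6]. It does not tell us what a local condition implies. The treewidth of pattern-avoiding permutations is studied in [1, 10], where the lower bounds come from grid-like patterns that are already visible in small subsets. Closest to our construction are the circle graphs of large treewidth described by Hickingbotham, Illingworth, Mohar and Wood [8], which consist of layers of cycles. Sparse circle graphs have only logarithmic treewidth [2], whereas our reduction needs polynomial treewidth. We know of no earlier result giving either of our two bounds under a local condition.

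Section 3 gives the construction and the lower bound, and Section 4 gives the algorithm. Section 5 treats forbidden patterns and values of $k$ that grow with $n$.

## 3 Complexity of Decision and Sampling

### 3.1 Hiding a Grid

The graph of a word is $G(C)$ with no free positions.

**Proposition 2.** *Let $k\ge2$, $r\ge1$ and $h=2^r$. There is a $k$-locally reducible word of length at most $2(2k+8)^r$ whose graph contains disjoint paths $T_0,\dots,T_{h-1}$ with these properties:*

1. *Each $T_s$ is divided into consecutive subpaths $T_{s,1},\dots,T_{s,h}$, each containing a line edge.*
2. *For all $s<h-1$ and all $z$, a line edge joins $T_{s,z}$ to $T_{s+1,z}$.*

*In particular, the graph has an $h\times h$ grid minor and treewidth at least $h$. The word and the paths are computable in time polynomial in the length of the word.*

*Proof.* Let $M\in\{k+3,k+4\}$ be even. Our words are concatenations of two-letter factors, called *joints*. Every letter occurs once as the first letter of a joint and once as the second. Start from
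$$W_0=(a_0a_1)(a_1a_2)\cdots(a_{h-1}a_0).$$
To obtain $W_{j+1}$ from $W_j$, make two copies $a^0,a^1$ of each letter $a$. Replace every joint $(ab)$ by the $M$ joints
$$(c_0c_2)(c_1c_3)(c_2c_4)\cdots(c_{M-1}c_{M+1}),\tag{1}$$
where
$$c_0=a^0,\quad c_1=a^1,\quad c_M=b^0,\quad c_{M+1}=b^1.$$
The letters $c_2,\dots,c_{M-1}$ are *fresh*, and are used only for this joint. The word $W_r$ has length $2hM^r=2(2M)^r\le 2(2k+8)^r$.

*Local reducibility.* The word $W_0$ is non-crossing, so all its restrictions are reducible. Assume that $W_j$ is $k$-locally reducible, and keep at most $k$ letters of $W_{j+1}$.

In (1), the two occurrences of a fresh letter $c_i$ enclose exactly the joint $(c_{i-1}c_{i+1})$. So (R1) erases $c_i$ as soon as $c_{i-1}$ or $c_{i+1}$ is absent. Each factor (1) has $M-2>k$ fresh letters, so one of them is absent from the start. Moving outwards from it in both directions, we erase all fresh letters of that factor.

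What remains is a restriction of the word obtained from $W_j$ by writing $a^0a^1$ for each occurrence of each letter $a$. Whenever both copies were kept, (R2) erases one. Up to renaming, we reach a restriction of $W_j$ to at most $k$ letters, which is reducible.

*The paths.* Give all letters of $W_0$ the label 0. If both letters of $(ab)$ have label $s$, give $c_i$ the label $2s+(i\bmod2)$. This is consistent because $M$ is even. The two letters of every joint then have the same label, which we call the label of the joint. *Zone* $z$ consists of the joints that descend from the $z$-th joint of $W_0$.

We claim that, for each $s<2^j$, the joints of $W_j$ with label $s$ can be listed as
$$(x_0x_1),(x_1x_2),\dots,(x_{\ell-1}x_0),\tag{2}$$
in such a way that their zones are nondecreasing and every zone occurs. This holds for $W_0$. For $e\in\{0,1\}$, the list for label $2s+e$ is obtained from the list for $s$ by replacing each $(ab)$ with
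$$(a^ec_{2+e}),(c_{2+e}c_{4+e}),\dots,(c_{M-2+e}b^e).$$
This proves the claim. In $W_r$, the line edges inside the joints (2) and the chords $x_1,\dots,x_{\ell-1}$ form a path $T_s$. Paths with different labels are disjoint. Let $T_{s,z}$ be the part of $T_s$ in zone $z$. This gives property 1.

*The edges between paths.* Read the labels of the joints of one zone from left to right. Each round replaces $s$ by
$$2s,\ 2s+1,\ 2s,\ 2s+1,\ \dots,\ 2s,\ 2s+1.$$
So $2s$ is somewhere immediately followed by $2s+1$. If $s$ was immediately followed by $s+1$, then $2s+1$ is now immediately followed by $2s+2$. By induction, in every zone of $W_r$, each label $s<h-1$ is somewhere immediately followed by $s+1$. The line edge between these two joints gives property 2. Contracting each $T_{s,z}$ yields the grid. □

Taking $r$ as large as possible and padding with free positions gives, for all $n,k\ge2$, a $k$-locally reducible set on $n$ positions with
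$$\operatorname{tw}G(C)\ \ge\ \tfrac12\,(n/2)^{1/\log(2k+8)}.\tag{3}$$

### 3.2 A Six-State Chain

Let $\mathcal M_6$ be the homogeneous chain with states $i$ and $i'$, for $i\in\mathbb Z/3\mathbb Z$, and uniform initial state. From $i$ it moves to $i+1$ or to $i'$, each with probability $1/2$. From $i'$ it moves to $i+1$. It is irreducible and aperiodic.

The Exponential Time Hypothesis (ETH) [9] excludes algorithms of time $2^{o(N)}$ for 3-SAT with $N$ variables. Its randomized version also excludes bounded-error algorithms.

**Proposition 3.** *There is a constant $c_0>0$ such that the following hold for every fixed $k\ge2$, for the chain $\mathcal M_6$ under $k$-locally reducible equalities.*

1. *The decision problem is NP-complete. Under ETH it cannot be solved in time $2^{O(n^{c_0/\log k})}$.*
2. *Sampling within total variation distance $1/2$ is impossible in polynomial time unless NP = RP. Under randomized ETH it is impossible in time $2^{O(n^{c_0/\log k})}$.*

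*Proof.* Membership in NP is clear. We reduce from 3-colourability of planar graphs, which is NP-complete [5].

*Marking the grid.* A planar graph $F$ with $v$ vertices has a visibility drawing on an $O(v)\times O(v)$ grid, computable in polynomial time [18]. Its vertices are disjoint horizontal segments. Each edge is a vertical segment between the segments of its ends, and its interior meets no other segment. Take the word of Proposition 2 with $h=O(v)$ large enough, and identify the grid point in row $s$ and column $z$ with $T_{s,z}$.

For each edge of $F$, mark one vertical grid edge of its segment *different*. This is a line edge, by property 2. Mark *equal* all other grid edges of the drawing and all edges inside the paths $T_{s,z}$. Mark the remaining line edges *free*, and drop the remaining chords. The occurrences in the word can be 3-coloured in accordance with the marks if and only if $F$ is 3-colourable.

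*Cells.* A *cell* consists of four consecutive positions, with an equality between the first and the last. Each step of $\mathcal M_6$ advances the index $i$ by 0 or 1, and never by 0 twice in a row. A closed walk of three steps must therefore advance at every step, so it visits no primed state. Hence a cell reads $i,i+1,i+2,i$. We call $i$ its colour.

Consider two successive cells of colours $i$ and $j$. The transitions allow exactly the following pairs.

| Between the two cells | Allowed colours |
|---|---|
| nothing | $j=i+1$ |
| two further cells | $j=i$ |
| one free position | $j\ne i$ |
| three free positions | all pairs |

The second row is the first applied three times. The third comes from the walks $i\to i'\to i+1$ and $i\to i+1\to i+2$. Two such walks in succession give the fourth.

*The instance.* Replace every occurrence in the word by a cell. Realize each line edge by the row of the table that matches its mark. For each chord that was not dropped, equate the second positions of its two cells. This forces their colours to agree. The resulting equalities are disjoint, and they have positive probability exactly when $F$ is 3-colourable.

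The equality of a cell encloses at most one constrained position. In any subset, (R1) therefore erases all cell equalities and leaves a restriction of $W_r$. So the instance is $k$-locally reducible. Its length satisfies
$$n\le24\,(2k+8)^r\le24\,h^{4\log k},$$
which is polynomial in $v$ for fixed $k$. This proves NP-hardness.

Starting from 3-SAT with $N$ variables, we have $h=O(N^a)$ for an absolute constant $a$. If $c_0<1/(4a)$, then $n^{c_0/\log k}=o(N)$, which gives the bound under ETH.

On a feasible instance, a sampler as in part 2 returns a solution of positive probability at least half of the time. We can check its output, so it gives a decision algorithm with one-sided error. Part 2 follows. □

## 4 An Algorithm for Locally Simple Equalities

We now show that the order $1/\log k$ of the exponent in (3) and in Proposition 3 cannot be improved.

**Proposition 4.** *For every $w\ge1$ there is a constant $c_w$ such that, for all $k\ge2$, every $(k,w)$-local set $C$ on $n$ positions satisfies*
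$$\operatorname{tw}G(C)+1\le(w+1)\,n^{c_w/\log k}.$$
*For fixed $w$, any Markov model can be sampled exactly under $C$ in $n\,d^{\,O(n^{c_w/\log k})}$ arithmetic operations.*

The proof repeatedly discards all but an $O(1/k)$ fraction of the equalities, while losing only a constant factor in treewidth.

Consider a partition of the positions into intervals, called *blocks*. Two distinct blocks are *linked* if an equality has one end in each. We use the Marcus–Tardos theorem [13] in its grid form. For every $t$ there is an integer $\gamma\ge1$ with the following property. If a $q\times q$ zero-one matrix has more than $\gamma q$ ones, then its rows and its columns can each be cut into $t$ intervals so that all $t^2$ rectangles contain a one.

**Lemma 1.** *There is an integer $\gamma=\gamma(w)\ge1$ such that, if $C$ is $(k,w)$-local with $k\ge(w+1)^2$, every partition into $q$ blocks has at most $\gamma q$ linked pairs.*

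*Proof.* Put a one at $(i,j)$ when $i<j$ and blocks $i,j$ are linked. Take $t=w+2$, and suppose that there are more than $\gamma q$ ones. We obtain row intervals $R_1<\dots<R_t$ and column intervals $K_1<\dots<K_t$.

A one in $R_t\times K_1$ lies above the diagonal, so $R_1,\dots,R_{t-1}$ all precede $K_2,\dots,K_t$. These define $2(w+1)$ disjoint intervals of positions. Choosing one equality for each of the corresponding rectangles gives a $K_{w+1,w+1}$ minor that uses only $(w+1)^2$ equalities. Its treewidth is $w+1$, a contradiction. □

**Lemma 2.** *There are constants $A\ge2$ and $k_0$, depending only on $w$, with the following property. If $k\ge k_0$, every $(k,w)$-local set $C$ with $|C|>k$ has a subset $C'$ such that*
$$|C'|\le A|C|/k\qquad\text{and}\qquad \operatorname{tw}G(C)+1\le A\,(\operatorname{tw}G(C')+1).$$

*Proof.* Write $G=G(C)$, and set
$$D=8\gamma,\quad \rho=w+1,\quad b=(D+3)^{2\rho},\quad \sigma=(\rho+1)b^{\rho+1}.$$
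Take $k_0=\max(b,(w+1)^2)$.

*Step 1: choosing blocks.* We use greedy merging, following Guillemot and Marx [7]. The *weight* of a block is its number of constrained positions. Its *degree* is the number of blocks linked to it.

Start with single positions. Merge two consecutive blocks whenever their total weight is at most $k/b$ and their total degree is at most $D$. Merging never increases the degree of another block. So all weights stay at most $k/b$, and all degrees at most $D$.

Suppose that the process stops with $q$ blocks. Form $\lfloor q/2\rfloor$ disjoint pairs of consecutive blocks. At most $2b|C|/k$ pairs exceed the weight limit. By Lemma 1, at most $2\gamma q/D=q/4$ pairs exceed the degree limit. Every pair exceeds one of the limits, so
$$q\le 8b|C|/k+2\le10b|C|/k.$$

Let $C'$ contain one equality for each linked pair. Then $|C'|\le10\gamma b|C|/k$. Let $H$ be the graph on the blocks in which consecutive or linked blocks are adjacent. It is a minor of $G(C')$. Its maximum degree is at most $D+2$, so a ball of radius $2\rho$ in $H$ contains at most $b$ blocks.

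*Step 2: a small cut around each block.* For a block $I$, let $B(I)$ be the set of positions in blocks at distance at most $\rho$ from $I$ in $H$. Let $\partial(I)$ be the set of those in blocks at distance exactly $\rho$.

The set $B(I)$ has at most $k$ constrained positions, each in at most two equalities. It therefore spans at most $k$ equalities, and
$$\operatorname{tw}G[B(I)]\le w.\tag{4}$$

Suppose that $G[B(I)]$ contains $\sigma$ disjoint paths from $I$ to $\partial(I)$. Each path meets a block at each of the distances $0,\dots,\rho$. Record one such list of blocks for each path. There are at most $b^{\rho+1}$ lists, so some $\rho+1$ paths all meet the same $\rho+1$ blocks.

Consider the unions of one of these paths with one of these blocks. They are connected and pairwise intersecting, so they form a bramble. Any $\rho$ vertices miss some path and some block, so the bramble has order at least $\rho+1$. This forces treewidth at least $\rho=w+1$ [17], contradicting (4).

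By Menger's theorem, a set $S_I\subseteq B(I)$ of fewer than $\sigma$ positions meets every path from $I$ to $\partial(I)$ in $G[B(I)]$. Let $S=\bigcup_I S_I$. A set $S_J$ can meet $B(I)$ only if $J$ is within distance $2\rho$ of $I$. Hence
$$|S\cap B(I)|\le b\sigma.\tag{5}$$
If a component $K$ of $G-S$ meets $I$, then it cannot reach $\partial(I)$. So $K$ and all its neighbours lie in $B(I)$.

*Step 3: lifting a decomposition.* Take an optimal tree decomposition of $H$, and replace each bag $\beta$ by
$$S\cap\bigcup_{I\in\beta}B(I).$$
A position of $S$ in block $J$ lies in the new bag exactly when $\beta$ meets the ball of radius $\rho$ around $J$. This ball is connected, so those bags form a subtree. Every edge with an end in $I$ lies inside $B(I)$. We have thus decomposed $G[S]$, and by (5) the bags have size at most $b\sigma(\operatorname{tw}H+1)$.

For each component $K$ of $G-S$, choose a block $I$ that it meets. By (4), $G[K]$ has a decomposition of width at most $w$. Add $S\cap B(I)$ to all its bags, and attach it to a node whose original bag contains $I$. The added set includes every neighbour of $K$, so the result decomposes $G$. The attached bags have size at most $b\sigma+w+1$.

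Since $\operatorname{tw}H\le\operatorname{tw}G(C')$, we can take $A=\max(10\gamma b,\ b\sigma+w+1)$. □

*Proof of Proposition 4.* Let $k_1=\max(k_0,A^2)$ and $c_w=\log k_1$. If $k<k_1$, the claimed bound exceeds $n$ and is trivial.

Otherwise, apply Lemma 2 until at most $k$ equalities remain. This is possible because subsets of a $(k,w)$-local set are $(k,w)$-local. Initially $|C|\le n$, and each round divides the size by at least $\sqrt k$. There are thus at most $2\log n/\log k$ rounds. The last set has treewidth at most $w$, so
$$\operatorname{tw}G(C)+1\le(w+1)A^{2\log n/\log k}\le(w+1)\,n^{c_w/\log k}.$$

For a graph of treewidth $t$, a decomposition of width at most $2t+1$ can be found in time $2^{O(t)}n$ [12]. The junction tree algorithm then gives the sampler. □

## 5 Specific Cases

### 5.1 Forbidden Patterns

A *pattern* is a nonempty word in which every letter occurs twice, taken up to renaming. A set of disjoint equalities *avoids* it if no subset has that word. Non-crossing sets avoid $abab$. Repeated patterns avoid $aabb$ and $abba$.

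**Proposition 5.** *Consider disjoint equalities that avoid a fixed finite list of patterns.*

1. *If no pattern in the list is reducible, the decision problem is NP-complete for $\mathcal M_6$. This applies to every list that allows all reducible sets.*
2. *Suppose that the list has one pattern. If it is $aa$ or $abab$, exact sampling is polynomial. Otherwise the decision problem is NP-complete for position-dependent models with three states.*

*Proof.* For part 1, choose $k\ge2$ so that every listed pattern has at most $k$ distinct letters. Every $k$-locally reducible set avoids the list, so Proposition 3 applies.

The easy cases of part 2 follow from Proposition 1. Any other pattern contains $abba$, $aabb$ or $abcabc$. We avoid each of these with a standard layout of a wall.

Take $h$ rows of $2h$ consecutive positions. Equate position $z$ of row $s$ with position $z$ of row $s+1$ whenever $s+z$ is even. Concatenate the rows in one of three ways.

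- Use the natural order. All equalities have the same lag, so $abba$ is avoided.
- Put the even rows before the odd rows. Every equality spans the boundary between the two groups, so $aabb$ is avoided.
- Use the natural order, with every other row reversed. Two equalities can cross only if their values of $s$ differ by one, so $abcabc$ is avoided.

Contracting positions $2j-1$ and $2j$ of every row gives an $h\times h$ grid whose horizontal edges are line edges. Use the marking of Proposition 3 with the drawing transposed. The marks *equal*, *different* and *free* are realized by the $3\times3$ transition matrices $I$, $(J-I)/2$ and $J/3$, where $J$ is the all-ones matrix. □

The first layout also delimits the repeated sections of [15]. It is not enough that the left and right ends of the equalities appear in the same order. That case must be read with all left ends preceding all right ends.

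### 5.2 Inspecting a Growing Number of Equalities

**Proposition 6.** *Let $k(n)\ge2$ be computable. Consider $k(n)$-locally reducible sets on $n$ positions, with a position-dependent model and its alphabet given in the input.*

1. *If $k(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, exact sampling takes polynomially many operations.*
2. *Otherwise the decision problem has no polynomial algorithm, unless FPT = W[1].*

*Proof.* In the first case, Propositions 1 and 4 bound the treewidth by $6\cdot2^{c_5/\varepsilon}$ for large $n$.

In the second case we use the usual encoding of cliques in grids (see [6]). We are given a graph $F$ and a clique size $t$. Choose $h=2^r\ge2t$. There are arbitrarily large $n$ with $k(n)<n^{1/(2r)}$. We can therefore compute, from $t$ alone, a length $n$ with $2(2k(n)+8)^r\le n$. Take the word of Proposition 2 for $k(n)$, padded to length $n$. The states are the ordered pairs $(u,v)$ of vertices of $F$. Impose the following constraints.

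- Along each $T_s$, require equal states, except on one line edge in each even zone. On that edge, require only equal first coordinates.
- For odd $z$, require equal second coordinates across a line edge from $T_{s,z}$ to $T_{s+1,z}$.
- On $T_{i-1,2j-1}$, for $1\le i,j\le t$, require $u=v$ if $i=j$, and $uv\in E(F)$ otherwise.

Drop the other chords, and leave the other line edges free. Each row has one first coordinate, and each odd column has one second coordinate. A solution therefore exists exactly when $F$ has a clique of size $t$.

The constraints other than chords form a chain. If this chain is unsatisfiable, answer no. Otherwise belief propagation normalizes it to a Markov model with the same support, as in [16]. A polynomial decision algorithm would thus make Clique fixed-parameter tractable. □

## 6 Discussion

For every fixed $w\ge5$, the largest treewidth of a $(k,w)$-local set on $n$ positions is $n^{\Theta(1/\log k)}$, up to constant factors. The lower bound already holds when small subsets are generated by two elementary rules. Inspecting a bounded number of equalities at a time therefore cannot certify polynomial sampling, unless the test rejects some reducible sets or NP = RP. For large $k$ it does certify subexponential sampling.

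Our two exponents agree only up to a constant factor, and the constant $c_w$ given by the proof is very large. Proposition 5 also leaves open the classification of lists of several patterns that include a reducible one.

## References

[1] S. Ahal and Y. Rabinovich. On complexity of the subpattern problem. *SIAM J. Discrete Math.* 22(2), 2008.

[2] S. An, E. Oh and J. Xue. Sparse outerstring graphs have logarithmic treewidth. *ESA*, 2024.

[3] H.-J. Bandelt and H. M. Mulder. Distance-hereditary graphs. *J. Combin. Theory B* 41, 1986.

[4] D. Conklin. Chord sequence generation with semiotic patterns. *International Workshop on Machine Learning and Music*, 2015.

[5] M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1(3), 1976.

[6] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54(1), 2007.

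[7] S. Guillemot and D. Marx. Finding small patterns in permutations in linear time. *SODA*, 2014.

[8] R. Hickingbotham, F. Illingworth, B. Mohar and D. R. Wood. Treewidth, circle graphs, and circular drawings. *SIAM J. Discrete Math.* 38(1), 2024.

[9] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63(4), 2001.

[10] V. Jelínek, M. Opler and J. Pekárek. Long paths make pattern-counting hard, and deep trees make it harder. *IPEC*, 2021.

[11] D. Koller and N. Friedman. *Probabilistic Graphical Models: Principles and Techniques.* MIT Press, 2009.

[12] T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. *FOCS*, 2021.

[13] A. Marcus and G. Tardos. Excluded permutation matrices and the Stanley–Wilf conjecture. *J. Combin. Theory A* 107, 2004.

[14] A. Papadopoulos, F. Pachet, P. Roy and J. Sakellariou. Exact sampling for regular and Markov constraints with belief propagation. *CP*, 2015.

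[15] S. Rivaud and F. Pachet. Sampling Markov models under constraints: complexity results for binary equalities and grammar membership. arXiv:1711.10436, 2017.

[16] S. Rivaud, F. Pachet and P. Roy. Sampling Markov models under binary equality constraints is hard. *Journées Francophones sur les Réseaux Bayésiens et les Modèles Graphiques Probabilistes*, 2016.

[17] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B* 58, 1993.

[18] R. Tamassia and I. G. Tollis. A unified approach to visibility representations of planar graphs. *Discrete Comput. Geom.* 1, 1986.
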